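\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tB}{\tilde{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\title{Data-Driven Linear Quadratic Output Feedback for Multi-Input Plants\\ from Plant-Independent Filters with at Most $2n+1$ States}
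\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how small a fixed input-output filter can be if a constant gain on its state is to reproduce the linear quadratic regulator of an unknown, noise-free plant with $n$ states, $m\geq2$ inputs and $p$ outputs. Existing state parameterizations use $(m+1)n$ coordinates, or $m\ell+n$ if the observability index $\ell$ is known. They recover the state under every input, whereas we recover it only in closed loop. For every observable plant, almost every filter of dimension $n+\lfloor n/(m-1)\rfloor+1$ then admits a gain that attains the optimal cost from a compatible initial state, with freely assigned error poles. For almost every plant, an input-output window of length $\lfloor n/(m+p-1)\rfloor+1$ also suffices, although this can be far below $\ell$. Lower bounds under pole assignability, valid for almost every plant, show that the first dimension is optimal to within one. The second is optimal to within two when $n\geq(m-1)(m+p-1)/p$. For controllable plants, the gain is computed from the same persistently exciting data as in the framework of Xie, Ni, Yang and Xu, whose long vector is now needed only offline.
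\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{s1}
The linear quadratic regulator (LQR) is a state feedback law, and computing it requires a model. When neither the state nor the model is available, a standard remedy is to pass the inputs and outputs through a filter that is chosen without knowledge of the plant, and to learn a constant gain on the filter state.

Xie, Ni, Yang and Xu \cite{Xie} gave a general form of this approach. They project the filter state onto a substitute state $\zeta_t$ with $x_t=F\zeta_t$, and prove that its data matrix has full row rank under persistent excitation. The optimal gain can then be learned from data. The substitute state has $(m+1)n$ or $(m+2)n$ coordinates, and they name this redundancy as an obstacle in high dimensions.

The identity $x_t=F\zeta_t$ holds under every input, which is more than a regulator needs. We ask for it only along the closed loop and use the feedback itself to enforce it. The factor $m+1$ then drops to about $1+1/(m-1)$, so additional inputs make the filter smaller.

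\subsection{Related Works}
\textbf{(i) State Parameterization.}
Input-output windows and observer-based filters were used for learning in \cite{Lewis,Rizvi}. Alsalti, Lopez and M\"uller \cite{Alsalti} select $m\ell+n$ coordinates from a window of length $\ell$. In continuous time, Chen et al.\ show that the usual filter has $(m+1)n$ independent coordinates \cite{Chen1}. In \cite{Chen2} they generate that many directly with a random filter, and the resulting controller is optimal up to a decaying transient. These are the smallest dimensions we know of, and the use of random filters below follows \cite{Chen2}.

\textbf{(ii) Functional Observers.}
Our controllers are functional observers in the sense of \cite{Luenberger,Fortmann,Kimura}, and equations (\ref{obs}) below come from that literature. There the observer matrices are designed for a known plant. Here the filter is fixed and only the gain may depend on the plant.

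\textbf{(iii) Pole Placement.}
Wang \cite{Wang} proved that static output feedback assigns the poles of a generic system if the product of the numbers of inputs and outputs exceeds the order. The proof linearizes the pole map at a dependent compensator; see also \cite{RSW,LK}, and \cite{RW} for dynamic compensators. We borrow this method in Lemma \ref{le-wang}. Wang's theorem itself does not apply, because our error systems form a thin family determined by the plant and the optimal gain.

\subsection{Comparisons and Contributions}
Throughout, the data are exact and $m\geq2$. The results are the following.
\begin{itemize}
\item[(i)] For every observable plant and almost every filter of dimension $n+\lfloor n/(m-1)\rfloor+1$, a constant gain is performance-equivalent to the optimal state feedback, with arbitrary error poles (Theorem \ref{th1}). This replaces the $(m+1)n$ of \cite{Xie,Chen2} by at most $2n+1$. The price is that the state is recovered in closed loop only.
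\item[(ii)] For almost every plant, a window of length $N=\lfloor n/(m+p-1)\rfloor+1$ and dimension $\max\{n+N+1,mN+1\}$ also suffices (Theorem \ref{th2}). The results of \cite{Xie,Alsalti} need a length of at least $\ell\geq n/p$.
\item[(iii)] For any fixed filter and almost every plant, assigning all error poles requires dimension $n+n/(m-1)$. Assigning those that are visible in the input requires $n+n/(m+p-1)$ (Theorem \ref{th3}).
\item[(iv)] Under the assumptions and the excitation order $2n+1$ of \cite{Xie}, the gain and a compatible initial state are computed from data. The new data matrices have full row rank without any projection (Theorem \ref{th4}).
\end{itemize}

Section \ref{s2} states the problem and two known results. Section \ref{s3} constructs the parameterizations and proves the lower bounds. Section \ref{s4} gives the data-driven algorithm, Section \ref{s5} discusses the scope of the results, and Section \ref{s6} concludes.

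\textbf{Notations.}
$M^\dagger$ is the pseudo-inverse of $M$, $\spec(M)$ is its spectrum, and $\iota_j$ is the $j$-th unit vector. $\R[z]_{\leq k}$ denotes the real polynomials of degree at most $k$, and all polynomials are real. $\mathcal H_k(u)$ is the Hankel matrix of depth $k$ of $u_0,\dots,u_{T-1}$. ``Almost every'' refers to Lebesgue measure. We use freely that a nonzero polynomial, or a nonzero real-analytic function on a connected open set, vanishes only on a null set.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation and Preliminaries}\label{s2}
This section fixes the controller structure and recalls what is known about the data.

\subsection{Problem Formulation}
Consider the plant and cost
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t,\qquad J=\sum_{t=0}^\infty\big(y_t^\top Qy_t+u_t^\top Ru_t\big),
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^p$. The weights $Q\succeq0$, $Q\neq0$, and $R\succ0$ are fixed.

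\begin{assumption}\label{as}
$(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2}C)$ are observable.
\end{assumption}

This is the assumption of \cite{Xie}, and almost every plant satisfies it. Let $P^*$ be the stabilizing solution of the Riccati equation. The optimal gain is $K_x^*=-(R+B^\top P^*B)^{-1}B^\top P^*A$, and the optimal cost is $x_0^\top P^*x_0$.

A \emph{filter} of dimension $d$ is a triple $(\cA,\cB_u,\cB_y)$, and the controller is
\begin{equation}\label{fil}
v_{t+1}=\cA v_t+\cB_uu_t+\cB_yy_t,\qquad u_t=Kv_t,\qquad v_t\in\R^d .
\end{equation}

\begin{definition}[Performance Equivalence]
A gain $K$ is equivalent to $K_x\in\R^{m\times n}$ if for every $x_0$ there is a $v_0$ such that the closed loop (\ref{sys}), (\ref{fil}) satisfies $u_t=K_xx_t$ for all $t\geq0$.
\end{definition}

\begin{problem}
Choose a filter of small dimension knowing only $n$, $m$ and $p$. Then use input-output data to find a gain that is equivalent to $K_x^*$ and makes the closed loop internally stable.
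\end{problem}

\subsection{Results on Persistently Exciting Data}
The input is persistently exciting (PE) of order $k$ if $\mathcal H_k(u)$ has full row rank. Write $U_0=[u_0,\dots,u_{T-1}]$, and define $X_0,Y_0,Z_0,V_0$ in the same way from $x,y,\zeta,v$. The subscript $1$ denotes a shift by one step.

\begin{lemma}[\cite{Willems}]\label{le-wil}
If $(A,B)$ is controllable and $u$ is PE of order $n+k$, then $\mathcal H_k(u)$ stacked on $[x_0,\dots,x_{T-k}]$ has full row rank.
\end{lemma}

\begin{lemma}[{\cite[Theorems 3.3 and 3.13, Lemmas 3.12 and 4.4]{Xie}}]\label{le-xie}
Let Assumption \ref{as} hold and let $u$ be PE of order $2n+1$. Let $\zeta_t\in\R^{(m+1)n}$, $0\leq t\leq T$, be the projected input-output history of length $n$ constructed in \cite{Xie}. Then $x_t=F\zeta_t$ with $F$ of full row rank, $[Z_0^\top,U_0^\top]^\top$ has full row rank, and $Z_1=A_\zeta Z_0+B_\zeta U_0$ for some $A_\zeta,B_\zeta$. Value iteration on these data converges to $K^*=K_x^*F$.
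\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{State Parameterization in Closed Loop}\label{s3}
This section first reduces the design to a pole placement problem, and then solves that problem for two kinds of filter.

Fix $K_x$, put $A_*=A+BK_x$, and suppose that
\begin{equation}\label{disj}
\spec(\cA)\cap\spec(A_*)=\emptyset .
\end{equation}
Then the Sylvester equation
\begin{equation}\label{syl}
\Pi A_*=\cA\Pi+\cB_uK_x+\cB_yC
\end{equation}
has a unique solution $\Pi\in\R^{d\times n}$. Set $\tB=\cB_u-\Pi B$, $\delta_t=u_t-K_xx_t$ and $e_t=v_t-\Pi x_t$. Substitution shows that, under any input,
\begin{equation}\label{err}
x_{t+1}=A_*x_t+B\delta_t,\qquad e_{t+1}=\cA e_t+\tB\delta_t .
\end{equation}

\begin{lemma}\label{le-eq}
Under (\ref{disj}), $K$ is equivalent to $K_x$ if and only if $K\Pi=K_x$. In that case the following assertions hold, with $E_K:=\cA+\tB K$.
\begin{itemize}
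\item[\textup{(a)}] In closed loop, $e_{t+1}=E_Ke_t$ and $\delta_t=Ke_t$. The closed-loop poles are those of $A_*$ and $E_K$.
\item[\textup{(b)}] If $K_x=K_x^*$ and $v_0=\Pi x_0$, then $J=x_0^\top P^*x_0$.
\item[\textup{(c)}] If $\rank\Pi=n$, then $x_t-\Pi^\dagger v_t=-\Pi^\dagger E_K^te_0$. If also $E_K$ is nilpotent, then $x_t=\Pi^\dagger v_t$ and $u_t=K_xx_t$ for all $t\geq d$, from every initial condition.
\end{itemize}
\end{lemma}
\begin{proof}
In closed loop, $\delta_t=(K\Pi-K_x)x_t+Ke_t$. If $K\Pi=K_x$, then (\ref{err}) gives (a), and $e_0=0$ gives $\delta\equiv0$. Equivalence, (b) and (c) follow.

Conversely, if $\delta\equiv0$, then $(K\Pi-K_x)A_*^tx_0+K\cA^te_0=0$ for all $t$. By (\ref{disj}) the two sequences satisfy recurrences with coprime characteristic polynomials, so both vanish. Since $x_0$ is arbitrary, $K\Pi=K_x$.
\end{proof}

We call the eigenvalues of $E_K$ the \emph{error poles}. Let $\chi_K$ be the characteristic polynomial of the observable part of $(E_K,K)$. Its roots are the error poles that are visible in $u_t-K_xx_t$.

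To place the error poles, write the controller implicitly as $K_au_t+K_bv_t=0$. Let $\cK$ be the space of rows $k=[k_a,k_b]$ with $k_aK_x+k_b\Pi=0$. For $\bK=[K_a,K_b]\in\cK^m$, a matrix with $m$ such rows, define
\begin{equation}\label{g}
g(\bK)=\det\begin{bmatrix}zI-\cA&-\tB\\K_b&K_a\end{bmatrix}
=\det(zI-\cA)\det\big(K_a+K_b(zI-\cA)^{-1}\tB\big)\in\R[z]_{\leq d}.
\end{equation}
A nonzero sequence $\delta_0,\dots,\delta_\nu$ is a \emph{null sequence} if it drives the second equation in (\ref{err}) from $e_0=0$ to $e_{\nu+1}=0$. With it we associate
\begin{equation}\label{N}
\cN=\begin{bmatrix}K_x&\delta_0&\cdots&\delta_\nu\\ \Pi&e_0&\cdots&e_\nu\end{bmatrix}.
\end{equation}
The next lemma is Wang's argument \cite{Wang,RSW} in this notation.

\begin{lemma}\label{le-wang}
Let $\cP\subseteq\R[z]_{\leq d}$ be a subspace containing $g(\cK^m)$. Suppose that $\bK_0\cN=0$ for some null sequence, and that the derivative $D$ of $g$ on $\cK^m$ at $\bK_0$ is onto $\cP$. Let $\Lambda\in\cP$ be monic of degree $d$. Then for all small $\varepsilon>0$ the iteration
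\begin{equation}\label{it}
\bK_{i+1}=\bK_i+D^\dagger\big(\varepsilon\Lambda-g(\bK_i)\big)
\end{equation}
converges to some $[K_a,K_b]$ with $K_a$ invertible. The gain $K=-K_a^{-1}K_b$ is equivalent to $K_x$, and $\det(zI-E_K)=\Lambda$.
\end{lemma}
\begin{proof}
The polynomial vectors $\delta(z)=\sum_t\delta_tz^{\nu-t}\neq0$ and $e(z)=\sum_te_tz^{\nu-t}$ satisfy $(zI-\cA)e(z)=\tB\delta(z)$. They are annihilated by $\bK_0$, so $g(\bK_0)=0$.

The map $h\mapsto h+\varepsilon\Lambda-g(\bK_0+D^\dagger h)$ on $\cP$ has zero derivative at $h=0$. It is therefore $\frac12$-Lipschitz on a ball that does not depend on $\varepsilon$, and it maps this ball into itself when $\varepsilon$ is small. Hence (\ref{it}) converges to a solution of $g(\bK)=\varepsilon\Lambda$.

The coefficient of $z^d$ in $g(\bK)$ is $\det K_a$, so $\det K_a=\varepsilon\neq0$. Then $K\Pi=K_x$, and a Schur complement gives $g(\bK)=\det K_a\cdot\det(zI-E_K)$.
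\end{proof}

\subsection{Filter-Based Parameterization for Every Plant}
This subsection shows that a random filter works, with no genericity condition on the plant or the gain.

\begin{theorem}\label{th1}
Let $m\geq2$, $r=\lfloor n/(m-1)\rfloor+1$ and $d=n+r$. Let $(A,C)$ be observable, and let $B$ and $K_x$ be arbitrary. For every filter of dimension $d$ outside a proper algebraic subset, which depends on $(A,B,C,K_x)$, the following assertions hold.
\begin{itemize}
\item[\textup{(a)}] Condition (\ref{disj}) holds and $\rank\Pi=n$.
\item[\textup{(b)}] For every monic $\Lambda$ of degree $d$ there is a gain $K$ equivalent to $K_x$ with $\det(zI-E_K)=\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: an algebraic sufficient condition.}
Fix $a^0\in\R^{mr}$ and $\bK^0\in\R^{m\times(m+d)}$, to be chosen in Step 3. For a triple $(\cA,\tB,\Pi)$, put $\cR=[\cA^{r-1}\tB,\dots,\tB]$ and consider three conditions.
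\begin{itemize}
\item[(C1)] $\rank\cR=d$.
\item[(C2)] For the sequence $(\delta_0,\dots,\delta_{r-1})=(I-\cR^\dagger\cR)a^0$, the matrix $\cN$ has full column rank.
\item[(C3)] The derivative of $g$ on $\cK^m$ at $\bK_0=\bK^0(I-\cN\cN^\dagger)$ is onto $\R[z]_{\leq d}$.
\end{itemize}
Each condition says that a Gram determinant is nonzero, and this determinant is rational in the triple wherever the earlier conditions hold. For (C3), note that (C2) gives $\rank[K_x^\top,\Pi^\top]=n$, so the orthogonal projector onto $\cK$ is rational. Thus (C1)--(C3) amount to the nonvanishing of one polynomial in the triple.

Together with (\ref{disj}), these conditions give (b) by Lemma \ref{le-wang}. They also give (a), because $K_x=K\Pi$ implies $\rank\Pi=\rank[K_x^\top,\Pi^\top]$. Under (\ref{disj}), $\Pi$ and $\tB$ are rational in the filter. It is therefore enough to find one filter that satisfies (\ref{disj}) and (C1)--(C3).

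\emph{Step 2: a family of filters.}
Let $\Pi_0=[I_n,0]^\top\in\R^{d\times n}$ and $H=[K_x,0]\in\R^{m\times d}$. For arbitrary $\cB_y$, $\tB$ and $E'\in\R^{d\times r}$, set
\[
E=[\Pi_0A-\cB_yC,\;E'],\qquad \cA=E-\tB H,\qquad\cB_u=\tB+\Pi_0B .
\]
Then $\Pi_0$ solves (\ref{syl}). Some member of this family satisfies (\ref{disj}): take $\tB=0$ and $E=\diag(A-L'C,\lambda I_r)$ with suitable $L'$ and $\lambda$. The parameters $(\cB_y,\tB,E')$ range over a vector space, on which two nonzero polynomials have a common non-root. So it remains to find a member for which $(\cA,\tB,\Pi_0)$ satisfies (C1)--(C3), whether or not it satisfies (\ref{disj}).

Use $w=\delta-He$ as the input, and put $K_b'=K_b+K_aH$. The error system becomes $e_{t+1}=Ee_t+\tB w_t$, with the same $r$-step reachable subspace. The constraint defining $\cK^m$ becomes $K_b'\Pi_0=0$, and
\[
g(\bK)=\det(zI-E)\det S(z),\qquad S(z)=K_a+K_b'(zI-E)^{-1}\tB .
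\]

\emph{Step 3: a member of the family.}
Choose $L$ such that $A-LC$ has distinct eigenvalues. Since $C$ annihilates no eigenvector of $A-LC$, there is a row $c$ for which $(A-LC,cC)$ is observable. Put
\[
E_1=\begin{bmatrix}A-LC&0\\-cC&0\end{bmatrix}\in\R^{(n+1)\times(n+1)},\qquad\gamma=\iota_{n+1}^\top .
\]
The pair $(E_1,\gamma)$ is observable, so $E_1$ has a cyclic vector $b_1$. Let $B_1=[b_1,E_1^rb_1,\dots,E_1^{(m-2)r}b_1]$. Since $(m-1)r\geq n+1$,
\begin{equation}\label{reach}
\rank[B_1,E_1B_1,\dots,E_1^{r-1}B_1]=n+1 .
\end{equation}
Let $E_2$ be a nilpotent Jordan block of size $r-1$ with cyclic vector $b_2$; both are absent if $r=1$. Take
\[
E=\diag(E_1,E_2),\qquad\tB=\begin{bmatrix}0&B_1\\b_2&0\end{bmatrix},\qquad\cB_y=[L^\top,c^\top,0]^\top .
\]
Condition (C1) follows from (\ref{reach}).

The input $w_0=\iota_1$, $w_1=\dots=w_{r-1}=0$ returns $e$ to zero, and $e_1,\dots,e_{r-1}$ form a basis of the last $r-1$ coordinates. Let $a^0$ be the corresponding sequence $\delta$. In the variables $(w,e)$, the columns of $\cN$ are $(0,\Pi_0)$, $(\iota_1,0)$ and $(0,e_t)$ for $1\leq t<r$. They are independent, which is (C2).

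Let $\bK^0$ have as its rows the functionals that read coordinate $n+1$ of $e$ and coordinates $2,\dots,m$ of $w$. They annihilate $\cN$, so $\bK_0=\bK^0$. At this point
\[
S(z)=\begin{bmatrix}0&G_1(z)\\0&I_{m-1}\end{bmatrix},\qquad G_1(z)=\gamma(zI-E_1)^{-1}B_1 .
\]
Vary the first column of $K_a$ and the last $r-1$ columns of $K_b'$. This stays within $\cK^m$, and changes the first column of $S$ by $z^{1-r}\phi(z)$ with $\phi=(\phi_1,\phi')\in\R[z]_{\leq r-1}^m$ arbitrary. The derivative of $g$ in this direction is
\[
\det(zI-E_1)\,\big(\phi_1(z)-G_1(z)\phi'(z)\big).
\]
Let $f\in\R[z]_{\leq d}$. Since $(E_1,\gamma)$ is observable,
\[
f(z)/\det(zI-E_1)=f_0(z)+\gamma(zI-E_1)^{-1}\xi
\]
for some $f_0\in\R[z]_{\leq r-1}$ and $\xi\in\R^{n+1}$. If $\phi'=\sum_i\phi'_iz^i$, the strictly proper part of $G_1\phi'$ is $\gamma(zI-E_1)^{-1}\sum_iE_1^iB_1\phi_i'$, and its polynomial part has degree less than $r-1$. By (\ref{reach}) we can make $\sum_iE_1^iB_1\phi_i'=-\xi$, and then choose $\phi_1$ to match the polynomial parts. So the derivative attains $f$, which is (C3).
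\end{proof}

\begin{remark}
Draw the filter from any density, for example one supported on filters with $\cA$ Schur stable. Under Assumption \ref{as}, Theorem \ref{th1} applies to $K_x^*$ with probability one. By Lemma \ref{le-eq}, any Schur polynomial $\Lambda$ then gives an internally stable loop with the optimal cost from $v_0=\Pi x_0$. The full-row-rank matrix $\Pi^\dagger$ plays the role of $F$.
\end{remark}

\subsection{Window-Based Parameterization for Almost Every Plant}
This subsection uses the outputs as well to lower the dimension. Given a length $N$ and output depths $0\leq N_1,\dots,N_p\leq N$ with sum $s$, the \emph{window} $v_t$ consists of $u_{t-N},\dots,u_{t-1}$ and of $y^j_{t-N_j},\dots,y^j_{t-1}$ for each output $j$. It is the state of a filter with $d=mN+s$ and $\cA^N=0$.

The optimal gain is a function of the plant, so a property of generic gains need not hold for it. The next lemma closes this gap.

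\begin{lemma}\label{le-tr}
Under each of the maps $(A,B,C)\mapsto(A,K_x^*,C)$ and $(A,B,C)\mapsto(A+BK_x^*,K_x^*,C)$, the preimage of a null set is null.
\end{lemma}
\begin{proof}
Consider the open set of plants with $(A,B)$ stabilizable and $(A,Q^{1/2}C)$ detectable. It has full measure. It is connected, since it contains $(\tau A,B,C)$ for $0\leq\tau\leq1$ and all plants with $A=0$. On this set $K_x^*$ is real-analytic by the implicit function theorem, because the derivative of the Riccati equation at its stabilizing solution is an invertible Lyapunov operator.

Take $B=0$, with $A$ Schur and invertible and $(A,Q^{1/2}C)$ observable. Then $P^*\succ0$, and both maps have the derivative
\[
(\dot A,\dot B,\dot C)\mapsto(\dot A,\,-R^{-1}\dot B^\top P^*A,\,\dot C),
\]
which is invertible. Their Jacobian determinants therefore vanish only on a null set. Off that set they are local diffeomorphisms, and the claim follows.
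\end{proof}

\begin{lemma}\label{le-rk}
Fix any filter and let $K_x=K_x^*$. For almost every plant, (\ref{disj}) holds, and $\rank\Pi=n$ whenever an equivalent gain exists.
\end{lemma}
\begin{proof}
By Lemma \ref{le-tr} we may treat $(A_*,K_x,C)$ as free variables. Then (\ref{disj}) is generic, and $\Pi$ is a rational function. Let $\mathcal V$ be the reachable subspace of the filter and let $d_0=\dim\mathcal V$. Equation (\ref{syl}) can be solved within $\mathcal V$, so $\rank\Pi\leq d_0$.

For real diagonal $A_*$, the columns of $[\Pi^\top,K_x^\top]^\top$ are $n$ arbitrary vectors of the form
\[
\big((\mu I-\cA)^{-1}(\cB_uu+\cB_yy),\;u\big).
\]
The first components of such vectors span $\mathcal V$. Letting $\mu\to\infty$ shows that the vectors themselves span $\mathcal V\times\R^m$. Hence, generically, $\rank\Pi=\min\{n,d_0\}$ and $\rank[\Pi^\top,K_x^\top]=\min\{n,d_0+m\}$. If $K_x=K\Pi$, these ranks agree, so both equal $n$.
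\end{proof}

\begin{theorem}\label{th2}
Let $m\geq2$, $N=\lfloor n/(m+p-1)\rfloor+1$ and $s=\max\{1,\,n+1-(m-1)N\}$. Fix a window with these parameters, so that $d=\max\{n+N+1,\,mN+1\}$. For almost every plant, the following assertions hold with $K_x=K_x^*$.
\begin{itemize}
\item[\textup{(a)}] $A_*$ is invertible and $\rank\Pi=n$.
\item[\textup{(b)}] For every monic $\Lambda$ of degree $mN$ there is an equivalent gain $K$ with $\det(zI-E_K)=z^s\Lambda$. If $\Lambda(0)\neq0$, then $\chi_K=\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $s\leq pN$, so the window exists, and that $s\leq n$. By Lemma \ref{le-rk} we may assume that $A_*$ is invertible, and (a) will follow from (b).

\emph{Step 1: elimination of $B$.}
For $k\in\cK$, put $\sigma_k(z)=z^N\big(k_a+k_b(zI-\cA)^{-1}\tB\big)$. This is a polynomial row of degree at most $N$. By (\ref{g}), $g(\bK)$ is $z^s$ times the determinant of the rows $\sigma_k$, so $g$ takes values in $\cP=z^s\R[z]_{\leq mN}$.

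Let $\cO\in\R^{s\times n}$ have the rows $C_jA^i$ for $N-N_j\leq i<N$, where $C_j$ is row $j$ of $C$. For $t\geq N$, the output part of $v_t$ equals $\cO x_{t-N}$ plus a linear function of $u_{t-N},\dots,u_{t-1}$. Define the space of rows
\[
\cS=\Big\{\sigma=\sum_{i=0}^N\sigma^{(i)}z^i\;:\;\sigma^{(i)}\in\R^{1\times m},\ \ \sum_{i=0}^N\sigma^{(i)}K_xA^i\text{ lies in the row space of }\cO\Big\},
\]
which does not involve $B$. We claim that each $\sigma\in\cS$ equals $\sigma_k$ for some $k\in\cK$.

Express $x_{t-N+i}$ through $x_{t-N}$ and the inputs. The definition of $\cS$ then gives a row $k$ such that, along all trajectories and for $t\geq N$,
\[
\sum_{i=0}^N\sigma^{(i)}\delta_{t-N+i}=k_au_t+k_bv_t=(k_aK_x+k_b\Pi)x_t+k_a\delta_t+\sum_{i=1}^Nk_b\cA^{i-1}\tB\delta_{t-i}.
\]
The second equality is (\ref{err}). Taking $\delta\equiv0$ gives $k\in\cK$, since $A_*$ is invertible. Taking $\delta$ arbitrary then gives $\sigma=\sigma_k$.

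\emph{Step 2: a condition on $(A,K_x,C)$.}
Let $K'$ consist of rows $2,\dots,m$ of $K_x$, and let $M$ be the stack of $K',K'A,\dots,K'A^N$ and $\cO$. The leading $(m-1)(N+1)$ entries of a left null vector of $M$ are the coefficients of a row $\sigma'$ with $[0,\sigma']\in\cS$. For a fixed matrix $W^0$ with $m$ rows, let $S'(z)$ be the $m\times(m-1)$ matrix obtained in this way from $W^0(I-MM^\dagger)$. Consider two conditions.
\begin{itemize}
\item[(D1)] $\rank M=n$ and $\rank\cO=s$.
\item[(D2)] The map $f\mapsto\det[f,S']$ sends $\R[z]_{\leq N}^m$ onto $\R[z]_{\leq mN}$.
\end{itemize}
As in the previous proof, they amount to the nonvanishing of one polynomial in $(A,K_x,C)$.

Suppose they hold, and lift the rows of $[0,S']$ to $\bK_0\in\cK^m$ by Step 1. The impulse $\delta_0=\iota_1$, $\delta_1=\dots=\delta_N=0$ is a null sequence, because $\cA^N=0$. For this sequence, the first entry of $\sigma_k$ is $\sum_t(k_a\delta_t+k_be_t)z^{N-t}$. Hence $\bK_0\cN=0$.

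Since $\rank M=n$, every polynomial of degree at most $N$ is the first entry of a row in $\cS$. The derivative of $g$ at $\bK_0$ therefore attains $z^s\det[f,S']$ for every $f$. By (D2) it is onto $\cP$, and Lemma \ref{le-wang} gives the gain in (b). By Lemma \ref{le-tr}, it now suffices to exhibit one triple $(A,K_x,C)$ and one $W^0$ that satisfy (D1) and (D2).

\emph{Step 3: an example.}
Put $n'=(m-1)N+s-1\geq n$. The polynomial $z^{n'}-1$ has a real linear factor, so it has a real divisor $\chi$ of degree $n$. Identify $\R^{1\times n}$ with $\R[z]/(\chi)$, and let $A$ act as multiplication by $z$, which is invertible.

Let the rows of $K'$ be $1,z^N,\dots,z^{(m-2)N}$. Choose each $C_j$ to be a power of $z$ in such a way that the rows of $\cO$ are $z^{(m-1)N},\dots,z^{n'}$. All powers $z^0,\dots,z^{n'}$ occur in $M$, and $\cO$ consists of $s\leq n$ consecutive powers. So (D1) holds.

Both $z^{n'}=1$ and $z^{(m-1)N}$ are rows of $\cO$. Hence $M$ has left null vectors, which we take as the rows of $W^0$, for which
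\[
S'=\begin{bmatrix}-1&&\\z^N&\ddots&\\&\ddots&-1\\&&z^N\end{bmatrix},\qquad
\det[f,S']=\sum_{i=1}^mz^{(m-i)N}f_i(z).
\]
This gives (D2).

\emph{Step 4: the visible poles.}
The pairs $(E_K,K)$ and $(\cA,K)$ have the same unobservable subspace. On it $E_K=\cA$ is nilpotent, and its codimension is at most $mN$ because $\cA^N=0$. Thus
\begin{equation}\label{deg}
\deg\chi_K\leq mN,
\end{equation}
and every nonzero error pole occurs in $\chi_K$ with its full multiplicity. If $\Lambda(0)\neq0$, this forces $\chi_K=\Lambda$.
\end{proof}

\begin{remark}
Some plants must be excluded from Theorem \ref{th2}. If $\rank B=\rank C=1$, the rows of $\Pi$ come from the rank-one matrices $K_x^*A_*^{-i}$ and $CA_*^{-i}$ with $1\leq i\leq N$. So (a) fails when $2N<n$. Theorem \ref{th1} still covers these plants.
\end{remark}

\subsection{Lower Bounds}
This subsection shows that little room is left in either construction. If $K\Pi=K_x$, then (\ref{syl}) reads $\Pi A-E_K\Pi=\cB_yC$. Factoring out the unobservable subspace of $(E_K,K)$ gives matrices with
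\begin{equation}\label{obs}
\bar\Pi A-\bar E\bar\Pi=GC,\qquad H\bar\Pi=K_x,\qquad(\bar E,H)\text{ observable},
\end{equation}
and $\det(zI-\bar E)=\chi_K$. We use a parameter count of a classical type.

\begin{lemma}\label{le-cnt}
Let $\Lambda$ be monic of degree $q$, with $(m+p-1)q<mn$. The triples $(A,K_x,C)$ for which (\ref{obs}) has a solution with $\det(zI-\bar E)=\Lambda$ form a null set.
\end{lemma}
\begin{proof}
For $q=0$ we have $K_x=0$, so let $q\geq1$. The set is semialgebraic, hence measurable. By Fubini's theorem we may fix $(A,C)$ with $\Lambda(A)$ invertible. Only finitely many similarity classes have characteristic polynomial $\Lambda$, so we may also fix $\bar E$. Then $\bar\Pi=\bar\Pi(G)$ is linear in $G$.

If $Z$ commutes with $\bar E$, then $\bar\Pi(ZG)=Z\bar\Pi(G)$. So the derivative of $(G,H)\mapsto H\bar\Pi(G)$ vanishes in the direction $(ZG,-HZ)$. Such $Z$ form a space of dimension at least $q$, and $Z\mapsto HZ$ is injective on it by observability. The derivative therefore has rank at most $(m+p)q-q<mn$. By Sard's theorem the image is null.
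\end{proof}

\begin{theorem}\label{th3}
Let $m\geq2$ and fix any filter of dimension $d$. For almost every plant the following assertions hold, where $K$ ranges over the gains equivalent to $K_x^*$.
\begin{itemize}
\item[\textup{(a)}] If such a gain exists, then $d\geq n$.
\item[\textup{(b)}] If $\det(zI-E_K)$ ranges over a set of positive measure of monic polynomials, then $d\geq n+n/(m-1)$.
\item[\textup{(c)}] If the polynomials $\chi_K$ of some degree $q\geq1$ form a set of positive measure, then $d\geq n+n/(m+p-1)$.
\item[\textup{(d)}] If the filter is a window of length $N<n/(m+p-1)$, then no such gain makes $u_t-K_x^*x_t$ vanish after finitely many steps from all initial conditions.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas \ref{le-eq} and \ref{le-rk}, the equivalent gains, if there are any, form an affine space of dimension $m(d-n)$, and $d\geq n$. This is (a). A semialgebraic map does not increase dimension \cite[Theorem 2.8.8]{BCR}. Hence $d\leq m(d-n)$ in case (b), which proves it, and $q\leq m(d-n)$ in case (c).

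Suppose that $(m+p-1)q<mn$. By Lemma \ref{le-cnt} and Fubini's theorem, for almost every $(A,K_x,C)$ only a null set of polynomials of degree $q$ occurs in (\ref{obs}). By Lemma \ref{le-tr}, the same is true of $K_x^*$ for almost every plant. So $mn/(m+p-1)\leq q\leq m(d-n)$ in case (c), which proves it.

A gain as in (d) would have $\chi_K=z^q$. The bound (\ref{deg}) holds for every window, so $(m+p-1)q<mn$. Lemmas \ref{le-cnt} and \ref{le-tr} exclude this.
\end{proof}

\begin{remark}
By (b), the dimension in Theorem \ref{th1} is the least possible unless $m-1$ divides $n$, and then the excess is at most one. By (c), the excess in Theorem \ref{th2} is at most two if $(m-1)N\leq n$, which holds when $n\geq(m-1)(m+p-1)/p$. By (d), its window length is the least possible unless $m+p-1$ divides $n$, and then the excess is at most one.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
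\section{Data-Driven Computation of the Gain}\label{s4}
This section shows that the data of Lemma \ref{le-xie} are enough to carry out both designs. The rank condition in that lemma determines $A_\zeta$ from the data, and it gives $FA_\zeta=AF$ and $C_\zeta:=Y_0Z_0^\dagger=CF$. Hence $C_\zeta A_\zeta^i=CA^iF$.

Let $\Theta$ consist of $n$ independent rows of $C_\zeta,\dots,C_\zeta A_\zeta^{n-1}$. Then $\Theta=\Gamma F$ with $\Gamma$ invertible. Put $\hat K=K^*\Theta^\dagger=K_x^*\Gamma^{-1}$ and $\Delta=U_0-K^*Z_0$. Consider the following linear equation in $\hat\Pi\in\R^{d\times n}$ and $\hat B\in\R^{d\times m}$:
\begin{equation}\label{data}
\hat\Pi\Theta Z_1+\hat B\Delta=\cA\hat\Pi\Theta Z_0+\cB_uU_0+\cB_yY_0 .
\end{equation}
Algorithm \ref{al} lists the steps. Its random choices are drawn from densities on the indicated subspaces.

\begin{algorithm}[h]
\caption{Optimal Output Feedback on a Small Filter}\label{al}
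\begin{algorithmic}
\State \textbf{Data Collection:} Apply an input that is PE of order $2n+1$. Obtain $Z_0$, $Z_1$ and $K^*$ from Lemma \ref{le-xie}.
\State \textbf{Initialization:} Take the filter of Theorem \ref{th1} or \ref{th2}. Choose a small $\varepsilon>0$ and a monic Schur polynomial $\Lambda$ of degree $d$, divisible by $z^s$ in the case of the window.
\State (i) Solve (\ref{data}). From here on, use $(\hat K,\hat\Pi,\hat B)$ in place of $(K_x,\Pi,\tB)$.
\State (ii) Take a random null sequence in $\ker\cR$, or the impulse of length $N+1$ in the case of the window.
\State (iii) Draw the rows of $\bK_0$ at random from the left kernel of $\cN$, and run (\ref{it}) to its limit.
\State \Return $K=-K_a^{-1}K_b$ and the starting state $v_T=\hat\Pi\Theta\zeta_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th4}
Let $m\geq2$, let Assumption \ref{as} hold, and let $u$ be PE of order $2n+1$. The following assertions hold for every plant and almost every filter of Theorem \ref{th1}. They also hold for almost every plant and the window of Theorem \ref{th2}.
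\begin{itemize}
\item[\textup{(a)}] With $v_0=0$, the matrix $[V_0^\top,U_0^\top]^\top$ has full row rank.
\item[\textup{(b)}] Equation (\ref{data}) has the unique solution $\hat\Pi=\Pi\Gamma^{-1}$, $\hat B=\tB$.
\item[\textup{(c)}] With probability one, and for all sufficiently small $\varepsilon$, Algorithm \ref{al} returns an internally stabilizing gain that is equivalent to $K_x^*$ and has $\det(zI-E_K)=\Lambda$. Started from $v_T$, it attains the optimal cost $x_T^\top P^*x_T$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), first consider Theorem \ref{th1}. The matrix is polynomial in the filter, so one example suffices. Since $d\leq2mn$, take delay lines that store $d$ entries of $u_{t-2n},\dots,u_{t-1}$. On the columns $t\geq2n$, the matrix then consists of distinct rows of $\mathcal H_{2n+1}(u)$.

For the window, $\rank\cO=s$ by (D1). So for $t\geq N$, the pair $(v_t,u_t)$ is a surjective linear image of $(u_{t-N},\dots,u_t,x_{t-N})$. Since $N\leq n$, Lemma \ref{le-wil} applies with $k=N+1$ and gives the claim.

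For (b), put $\Pi'=\hat\Pi\Gamma$. Substituting $X_1=A_*X_0+B\Delta$, $U_0=K_x^*X_0+\Delta$ and $Y_0=CX_0$ turns (\ref{data}) into
\[
(\Pi'A_*-\cA\Pi'-\cB_uK_x^*-\cB_yC)X_0+(\Pi'B+\hat B-\cB_u)\Delta=0 .
\]
The matrix $[X_0^\top,\Delta^\top]^\top$ has full row rank, because $[X_0^\top,U_0^\top]^\top$ does. So both coefficients vanish, and (\ref{disj}) gives $\Pi'=\Pi$ and $\hat B=\tB$.

For (c), the factor $\Gamma^{-1}$ changes neither $\cK$, nor $g$, nor the left kernel of $\cN$. The proofs of Theorems \ref{th1} and \ref{th2} provide one choice in steps (ii) and (iii) for which Lemma \ref{le-wang} applies. Conditions (C2) and (C3) are rational in the null sequence, so they hold for almost every element of $\ker\cR$. For a fixed null sequence, surjectivity of $D$ is a polynomial condition on $\bK_0$. Hence almost every choice works. Finally $v_T=\Pi x_T$, and Lemma \ref{le-eq} gives stability and optimality.
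\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further Discussions}\label{s5}
Table \ref{ta} evaluates the dimensions for $n=100$ and the generic index $\ell=\lceil n/p\rceil$. Its entries come from the formulas above; we report no simulations.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$(m,p)$&$(m+1)n$ \cite{Xie,Chen2}&$m\ell+n$ \cite{Alsalti}&Theorem \ref{th1}&Theorem \ref{th2}&Theorem \ref{th3}(c)\\
\midrule
$(3,2)$&400&250&151&127&125\\
$(10,1)$&1100&1100&112&112&110\\
$(10,10)$&1100&200&112&107&106\\
\bottomrule
\end{tabular}
\caption{Dimension of the vector on which the gain acts. The last column is a lower bound.}\label{ta}
\end{table}

Three points delimit the results.

(i) The vector $v_t$ determines $x_t$ in closed loop only. It is not a substitute state under arbitrary inputs in the sense of \cite[Definition 3.1]{Xie}, and the offline stage still uses $\zeta_t$. From an incompatible initial state the controller has a transient, as any observer-based controller does.

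(ii) The lower bounds concern filters that are fixed independently of the plant. An observer built from an identified model has order $n$. If only stability of the error poles is required, we prove no more than $d\geq n$.

(iii) Lemma \ref{le-wang} works near a singular $K_a$, so the gain can be large. We make no claim about conditioning or sensitivity to noise.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{s6}
For noise-free plants with at least two inputs, the optimal regulator can be realized by a constant gain on a plant-independent filter with about $n+n/(m-1)$ states. For almost every plant, a window of length about $n/(m+p-1)$ also suffices. Both figures are essentially optimal when the error poles must be assignable, and no data are needed beyond those used in \cite{Xie}. Two questions remain open: the least dimension when stability alone is required, and the number of extra states needed for a gain of moderate size.

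\end{document}
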